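# The Price of Optimism: Calibrated Submodular Upper Bounds for Generative Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Flow Network (GFN) with a submodular reward can be trained on upper bounds in place of rewards that were never queried. These bounds can be loose, and a sampler that favours large bounds also favours their errors. We ask how much of the promised reward its samples can be guaranteed to have. For monotone submodular rewards on the $C$-element subsets of $N$ elements, we show that polynomially many queries yield a bound $U$ that is valid for every object and is *calibrated*: among the objects whose bound exceeds any given threshold, all but a $\delta$ fraction have reward at least $(1-1/e-\epsilon)U$. A single bound thus serves every temperature and every rejection threshold. The constant is optimal, and we determine the cost of exceeding it. For $1\ll C\ll N$, a factor $\gamma>1-1/e$ takes $\binom NC^{1-e(1-\gamma)+o(1)}$ queries. If monotonicity and submodularity hold only on the states that the GFN can visit, the critical constant is $1/2$. Without monotonicity, any positive factor requires querying almost every object. Our main tool is structural: when marginal gains are small, each superlevel set of the reward lies inside one halfspace, almost all of whose points reach a $1-1/e-\epsilon$ fraction of the level.

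## 1 Introduction

GFNs [2] learn to sample compositional objects in proportion to a reward that may be expensive to query. Larouche and Durand [1] observed that a submodular reward supplies upper bounds at unobserved objects, and they trained GFNs on those bounds. They estimate how many objects receive a bound and characterize which ones are oversampled. Their best candidates come from variants that reject small bounds and prioritize large ones.

Their analysis does not control how loose the bounds are, and it is not clear that anything can. With polynomially many queries, some objects must be misjudged by a factor of about $\sqrt N$ [5, 6]. Accuracy on a typical object does not help either. Prioritization moves the sampler to a tiny set of objects with large bounds, and that set could consist entirely of mistakes.

This suggests a question. *Can a valid upper bound be built so that the objects it promotes deliver a fixed share of what it promises, however strongly we select on it?*

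**Contributions** We formalize this property as calibration. We find the best factor attainable with polynomially many queries, and the exact query exponent of every larger factor (Theorems 4.1 and 4.2, Corollary 4.1). The algorithm, CUBo, collects trajectories from its own optimistic distribution and encloses each superlevel set of the reward in a halfspace (Theorem 5.1). When marginal gains are small, it needs only $\tilde O(NC)$ queries for fixed accuracy (Theorem 5.2). As consequences, we bound the undersampling of every object and approximate the $K$-th largest reward for all $K$ at once (Corollary 5.1).

## 2 Related Works

**Submodular Maximization** Greedy selection attains $1-1/e$ of the maximum [3]. Nemhauser and Wolsey [4] proved this optimal and found the trade-off between queries and better factors. Their results concern a single extreme value. We show that the same trade-off holds for a guarantee at all thresholds, and our hard instances adapt theirs. Pedramfar and Aggarwal [15] separate $1/2$ from $1-1/e$ by restricting queries to bases. Here every state may be queried, and the separation comes from the domain on which the axioms hold.

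**Learning Submodular Functions** Approximation on every set loses a factor $\tilde\Theta(\sqrt N)$ [5, 6]. Much better accuracy is possible on most sets under a fixed product distribution [7, 8, 9]. Those hypotheses need not be upper bounds, and their exceptional sets may contain all the large values. Indeed, learnability does not imply that a function can be optimized from samples [10].

**Modular Upper Bounds** Under a product distribution, the best modular bound of [3] is within $e/(e-1)$ of the reward in expectation [12]. Djolonga, Jegelka and Krause [13] certify an $e/(e-1)$ approximation of the log-partition function for facility location and coverage models over matroid bases. These are the closest results we know. Each controls one aggregate quantity for one distribution. Calibration controls almost every object in every superlevel set of one bound.

**Techniques We Borrow** The weight $e^u/(e-1)$ in Section 5 comes from non-oblivious local search [14]. Splitting by greedy prefixes follows [4, 8, 21]. Our concentration lemma combines the entropy method of [18] with an inequality of [16], and a related lower-tail bound appears in [19]. We also use multiplicative weights [23], slice sampling [20] and Karp–Luby sampling [22].

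## 3 Problem Setting

We keep the notation of [1]. The action set $\mathcal A$ has $N$ elements. The states $\mathcal S$ are its subsets of size at most $C$, and the terminating states $\mathcal X$ are those of size exactly $C$. A query returns the reward $R(s)\ge0$ of one state. For $|s|<C$, the *gain* of $a$ at $s$ is
$$d_a(s):=R(s\cup\{a\})-R(s).$$
We consider three increasingly strong assumptions. The first is the one made in [1].

**Assumption 3.1** (Submodular reward). $d_a(s)\ge d_a(s')$ whenever $s\subseteq s'$, $|s'|<C$ and $a\notin s'$.

**Assumption 3.2** (Monotone reward). Assumption 3.1 holds and all gains are non-negative. For this class, set $\alpha:=1/2$.

**Assumption 3.3** (Extendable reward). $R$ is the restriction to $\mathcal S$ of a monotone submodular function on all subsets of $\mathcal A$. For this class, set $\alpha:=1-1/e$.

The graph coverage rewards used in [1] are extendable. "Either class" will refer to Assumption 3.2 or 3.3, with the corresponding $\alpha$.

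### 3.1 Optimistic Targets

Let $U:\mathcal X\to\mathbb R_{\ge0}$ satisfy $U\ge R$. A GFN trained to convergence on $U$ samples in proportion to $U$. More generally, a non-decreasing $g\ge0$ defines the *optimistic target*
$$\tilde P_g(x)\propto g(U(x)),$$
provided that $g\circ U$ is not identically zero. The choice $g(v)=v^\beta$ sets a temperature, and $g(v)=v\,\mathbb 1[v\ge\theta]$ rejects small bounds. Our results concern these targets and do not address the optimization of a network.

## 4 Calibrated Upper Bounds

**Definition 4.1** (Calibration). A terminating state $x$ is *$\gamma$-overrated* if $R(x)<\gamma U(x)$. A bound $U\ge R$ is *$(\gamma,\delta)$-calibrated* if, for every $\theta$, at most a $\delta$ fraction of $\{x\in\mathcal X:U(x)\ge\theta\}$ is $\gamma$-overrated.

**Definition 4.2** (Soundness). An algorithm makes queries and then outputs a function $U$ that can be evaluated without further queries. It is *sound* for a class if $U\ge R$ on $\mathcal X$ for every reward in the class and every outcome of its random choices.

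### 4.1 Achieving Calibration

For $\epsilon,\delta\in(0,1/2)$, write
$$B:=\frac{144}{\epsilon}\ln\frac{36}{\epsilon\delta}.$$

**Theorem 4.1** (Calibration from few queries). *Let $\epsilon,\delta,\zeta\in(0,1/2)$, and let $k$ be an integer with $3B\le k<C$. For either class, there is a sound algorithm whose output is $(\gamma,\delta)$-calibrated with probability at least $1-\zeta$, where*
$$\gamma=\alpha-\epsilon+\frac{(1-\alpha)k-B}{C}\ \ge\ \alpha-\epsilon .$$
*It uses $(eN/k)^k\,\mathrm{poly}(N,1/\epsilon,1/\delta,\ln(1/\zeta))$ queries and arithmetic operations.*

*Proof sketch.* Group the terminating states by the first $k$ elements that greedy selection picks from them. Within a group, the remaining gains are small, and the construction of Section 5 applies with an additive error. The known reward of the prefix pays for that error. See Appendix A.4. ∎

Take $k=\lceil3B\rceil$, or query all of $\mathcal X$ if $C\le\lceil3B\rceil$. For fixed $\epsilon$ and $\delta$, this gives $(\alpha-\epsilon,\delta)$-calibration in time polynomial in $N$, with a degree that does not depend on $C$.

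### 4.2 Limits of Calibration

**Theorem 4.2** (Unavoidable optimism). *Let $0\le k\le C-2$. Either class contains a reward $R_0$ that is constant on $\mathcal X$, with*
$$0<R_0(x)\le\alpha C+(1-\alpha)(k+1),$$
*and has the following property. Whenever a sound algorithm makes at most $Q$ queries to $R_0$, its output satisfies $U(x)\ge C$ on all but a fraction*
$$Q\binom C{k+2}\Big(\frac CN\Big)^{k+2}$$
*of the terminating states.*

*Proof sketch.* The reward of any $x$ can be raised to $C$ without changing the reward of any state that shares at most $k+1$ elements with $x$. See Appendix A.5. ∎

The barrier thus affects almost every object, even when the true target is uniform. It applies to the unshaped target $\tilde P\propto U$ as well as to aggressive selection.

**Corollary 4.1** (The price of optimism). *Fix either class, $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. Let $Q^*$ be the least worst-case number of queries of a sound algorithm whose output is $(\gamma,\delta)$-calibrated with probability at least $2/3$. If $\gamma<\alpha$, then $Q^*\le N^{O(1)}$. If $\gamma\ge\alpha$, then, as $C\to\infty$ and $C/N\to0$,*
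$$Q^*=|\mathcal X|^{\frac{\gamma-\alpha}{1-\alpha}+o(1)}.$$

Some assumption beyond submodularity on $\mathcal S$ is necessary.

**Proposition 4.1** (Submodularity alone). *Under Assumption 3.1 alone, for every $\gamma>0$ there is a reward on which a sound algorithm must query $(1-\delta)|\mathcal X|$ states to output a $(\gamma,\delta)$-calibrated bound.*

## 5 CUBo

We now describe **C**alibrated **U**pper **Bo**unds (CUBo). A *unit reward* is a reward of either class with $R(\emptyset)=0$ and all gains in $[0,1]$. A *tilt* is a distribution $\nu(x)\propto\exp(\sum_{a\in x}w_a)$ on $\mathcal X$. A *halfspace* is a set of the form $\{x\in\mathcal X:\sum_{a\in x}w_a\ge\theta\}$, which may be $\emptyset$ or $\mathcal X$.

**Definition 5.1** (On-policy bound). Given a unit reward and a tilt $\nu$, draw $X\sim\nu$ and independent uniform times $\xi_a\in[0,1]$ for $a\in\mathcal A$. As $u$ grows, the state $s(u):=\{a\in X:\xi_a\le u\}$ runs through a trajectory $\emptyset=s_0,\dots,s_C=X$.

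- For the extendable class, draw $u\in[0,1]$ with density $e^u/(e-1)$. If $s(u)=X$, let $\ell\equiv C$. Otherwise, let
$$\ell(x):=R(s(u))+\sum_{a\in x}d_a(s(u)).$$
- For the monotone class, let
$$\ell(x):=R(X)+\sum_{a\in x}\frac1C\sum_{i=0}^{C-1}d_a(s_i).$$

Finally, round the coefficient of each element up to a multiple of $1/C$.

One draw costs at most $q$ queries, where $q:=N+1$ for the extendable class and $q:=NC+1$ for the monotone class. The bound of [1] applies to the children of a queried parent, whereas $\ell$ bounds $R$ on all of $\mathcal X$ (Lemma A.2).

Fix a level $t>0$ and a tolerance $\sigma>0$. Call $x$ *poor* if $R(x)<\alpha t-5\sigma$. Algorithm 1 maintains a multiset $\mathcal L$ of on-policy bounds. With $\eta:=\sigma/(2t)$, the following quantities always refer to the current $\mathcal L$:
$$W:=\sum_{\ell\in\mathcal L}\ell,\qquad \nu\propto e^{\eta W},\qquad \Phi:=\sum_{x\in\mathcal X}\exp\Big(\eta\sum_{\ell\in\mathcal L}\big(\ell(x)-t+2\sigma\big)\Big).$$
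The remaining parameters are
$$M:=\lfloor C\ln N\rfloor+1,\qquad r:=\Big\lceil\frac{8t}{\sigma}\Big(M+\ln\frac2\zeta\Big)\Big\rceil,\qquad n:=\Big\lceil\frac8\delta\ln\frac{2r}\zeta\Big\rceil .$$

> **Algorithm 1** CUBo (one level)
>
> 1. If $\alpha t\le5\sigma$, return $\mathcal X$.
> 2. Set $\mathcal L\gets\emptyset$. If $\Phi<1$ at any later time, return $\emptyset$.
> 3. Repeat L4–L7 for $r$ rounds.
> 4. While some $\ell\in\mathcal L$ has $\mathbb E_\nu\ell>t-\sigma$, remove one copy of it.
> 5. Draw $Y\sim\nu$ and $\omega$ uniform in $(0,\nu(Y)]$. Set $H\gets\{x:\nu(x)\ge\omega\}$.
> 6. Query $n$ independent uniform points of $H$. If at most $\delta n/2$ are poor and $W(Y)\le t|\mathcal L|$, return $H$.
> 7. Draw an on-policy bound $\ell$ for $\nu$. If $\mathbb E_\nu\ell\le t-3\sigma$, insert it into $\mathcal L$.
> 8. Return $\mathcal X$.

Each round discards bounds that have become slack (L4), proposes and tests a halfspace (L5–L6), and tries to refute the current optimistic distribution (L7).

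**Theorem 5.1** (Halfspace containers). *Let $R$ be a unit reward, let $\delta,\zeta\in(0,1)$, and suppose that $\sigma^2\ge4t\ln(6/\delta)$. Algorithm 1 makes at most $r(q+n)$ queries and always returns a halfspace*
$$H\supseteq\{x\in\mathcal X:R(x)\ge t\}.$$
*With probability at least $1-\zeta$, all but a $\delta$ fraction of $H$ satisfies $R(x)\ge\alpha t-5\sigma$.*

*Proof sketch.* Every insertion or removal shrinks $\Phi$. If $\nu$ has low mean reward, L7 has a good chance of inserting a bound. Otherwise, $\nu$ rarely produces a poor state. Since $\nu$ is a mixture of the uniform distributions on the halfspaces of L5, most of these halfspaces contain few poor states. See Appendix A.2. ∎

In particular, if $t\ge100\epsilon^{-2}\ln(6/\delta)$, we may take $\sigma=\epsilon t/5$. The set $\{R\ge t\}$ then lies in a single halfspace in which a $1-\delta$ fraction of the points have reward at least $(\alpha-\epsilon)t$.

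### 5.1 Data Efficiency

Running Algorithm 1 on a geometric grid of levels gives calibration up to an additive term.

**Theorem 5.2** (Rewards with small gains). *Let $\epsilon,\delta,\zeta\in(0,1/2)$. For unit rewards of either class, a sound algorithm outputs a bound $U\le C$ using $\tilde O(qC/(\epsilon^3\delta))$ queries. With probability at least $1-\zeta$, for every $\theta$, all but a $\delta$ fraction of $\{U\ge\theta\}$ satisfies*
$$R(x)\ge(\alpha-\epsilon)U(x)-B. \tag{1}$$

Here $\tilde O$ hides logarithmic factors in $N$, $1/\epsilon$, $1/\delta$ and $1/\zeta$. For extendable rewards and fixed accuracy, the count is $\tilde O(NC)$, comparable to one run of the classical greedy algorithm.

**Remark.** The dependence of data collection on earlier answers is necessary. A uniform sample from the top level of a calibrated bound is usually an approximate maximizer. Constant-factor maximization with polynomially many queries needs $\Omega(\log N/\log\log N)$ adaptive rounds [11]. Polynomially many uniformly collected trajectories therefore cannot give a constant $\gamma$ in the worst case.

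### 5.2 Sampling Distribution Bias

Let $R_{(K)}$ and $U_{(K)}$ denote the $K$-th largest values on $\mathcal X$, counted with multiplicity.

**Corollary 5.1** (Guarantees for all targets). *Let $U$ be $(\gamma,\delta)$-calibrated, with $\gamma>0$ and $\delta<1$, and suppose that $R$ is not identically zero on $\mathcal X$.*

1. *For every optimistic target, $x\sim\tilde P_g$ satisfies $\gamma U(x)\le R(x)\le U(x)$ with probability at least $1-\delta$.*
2. *For every $\beta>0$ and every $x\in\mathcal X$, the distributions $P_\beta\propto R^\beta$ and $\tilde P_\beta\propto U^\beta$ satisfy*
$$\tilde P_\beta(x)\ge(1-\delta)\gamma^\beta P_\beta(x).$$
3. *For every $1\le K\le|\mathcal X|$,*
$$R_{(K)}\le U_{(K)}\le R_{(\lceil(1-\delta)K\rceil)}/\gamma .$$

Larouche and Durand note that optimism undersamples the observed states. For extendable rewards and small $\epsilon,\delta$, part 2 with $\beta=1$ says that under CUBo every state keeps at least $63\%$ of its target probability. Part 3 extends the $1-1/e$ guarantee from the maximum to every rank, including exponentially large ranks. Appendix B shows how to sample the targets $\tilde P_g$ exactly, with no further queries.

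## 6 Conclusion

Optimistic bounds cannot be accurate at every object, but they can be built so that selecting large bounds rarely selects their errors. With polynomially many queries, the guaranteed share of the promised reward can approach, and cannot exceed, $1-1/e$ for extendable rewards and $1/2$ for monotone rewards. Beyond these constants, the query exponent grows linearly until it reaches exhaustive search.

**Limitations and Future Work** This work is theoretical. Its constants are too large to be informative at the values $C\le15$ used in [1]. When single elements have large gains, the degree of our polynomial depends on $\epsilon$ and $\delta$. We do not know whether $\mathrm{poly}(N,1/\epsilon,1/\delta)$ queries suffice. We also leave open the case of non-monotone rewards that are non-negative and submodular on all subsets of $\mathcal A$.

## 7 AI Use Statement

This paper, including its proofs, was written by an AI system. No experiments or formal verification were carried out.

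## A Proofs

**Notation** For a positive random variable $F$, let $\mathrm{Ent}(F):=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. Conditional entropy $\mathrm{Ent}(F\mid S)$ is defined in the same way from conditional expectations.

### A.1 Properties of Tilts

The generating polynomial of a tilt is an elementary symmetric polynomial in positively rescaled variables, so it is real stable. Tilts are therefore strongly Rayleigh and, in particular, strongly log-concave. We use two published consequences for $X\sim\nu$.

**Fact 1** (Negative association [17]). If $F$ is a non-increasing function on the subsets of $\mathcal A\setminus\{a\}$, then
$$\mathbb E\big[\mathbb 1[a\in X]\,F(X\setminus\{a\})\big]\ge\mathbb P(a\in X)\,\mathbb EF(X\setminus\{a\}).$$

**Fact 2** (Entropy contraction [16, Lemma 11]). Obtain $S$ by deleting a uniform element of $X$. For every positive $F=F(X)$,
$$\mathrm{Ent}(\mathbb E[F\mid S])\le(1-1/C)\,\mathrm{Ent}(F).$$
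This is trivial when $C=1$. By the chain rule, it is equivalent to $\mathrm{Ent}(F)\le C\,\mathbb E\,\mathrm{Ent}(F\mid S)$.

**Lemma A.1** (Exponential moments). *Let $h:\mathcal S\to\mathbb R_{\ge0}$ be submodular with gains in $[0,1]$, and let $\nu$ be a tilt. Let $0<\sigma\le t$, $\eta=\sigma/(2t)$, $\kappa:=\sigma^2/(4t)$ and $\mu\in[0,t]$.*

*(i) If $\mathbb E_\nu h\le\mu$, then $\mathbb E_\nu e^{\eta(h-\mu-\sigma)}\le e^{-\kappa}$.*

*(ii) If $\mathbb E_\nu h\ge\mu$, then $\mathbb E_\nu e^{-\eta(h-\mu+\sigma)}\le e^{-\kappa}$.*

*Proof.* Fix a real $z$. Put $F:=e^{zh(X)}$, $\Delta:=h(X)-h(S)\in[0,1]$ and $\psi(v):=e^v-1-v$.

For any constant $c>0$, we have $\mathrm{Ent}(F)\le\mathbb E[F\ln(F/c)-F+c]$. Apply this conditionally on $S$, with $c=e^{zh(S)}$. Convexity gives $\psi(-z\Delta)\le\Delta\psi(-z)$, so Fact 2 yields
$$\mathrm{Ent}(F)\le C\,\mathbb E[F\psi(-z\Delta)]\le\psi(-z)\,\mathbb E\Big[F\sum_{a\in X}\big(h(X)-h(X\setminus\{a\})\big)\Big].$$
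By submodularity, the inner sum is at most $h(X)-h(\emptyset)\le h(X)$.

Let $\Gamma(z):=\ln\mathbb E_\nu e^{zh}$. Dividing by $\mathbb EF$ gives $z\Gamma'-\Gamma\le\psi(-z)\Gamma'$, that is, $(1-e^{-z})\Gamma'\le\Gamma$. Hence $\Gamma(z)/(e^z-1)$ is non-increasing on each side of $0$, and its limit at $0$ is $\mathbb E_\nu h$. For either sign of $z$, it follows that
$$\Gamma(z)\le(e^z-1)\,\mathbb E_\nu h\le(z+z^2)\,\mathbb E_\nu h\qquad(|z|\le1).$$
Take $z=\eta$ in (i). Take $z=-\eta$ in (ii), where $z+z^2<0$. In both cases, the logarithm of the stated expectation is at most $\eta^2\mu-\eta\sigma\le\eta^2t-\eta\sigma=-\kappa$. ∎

**Lemma A.2** (Quality of an on-policy bound). *The function $\ell$ of Definition 5.1 has a non-negative constant term and coefficients in $[0,1]$. It satisfies $\ell\ge R$ on $\mathcal X$, and*
$$\mathbb E\big[\mathbb E_\nu\ell\big]\le\frac1\alpha\,\mathbb E_\nu R+3,$$
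*where the outer expectation is over the draw of $\ell$.*

*Proof.* The claim about the coefficients is immediate. Rounding raises $\ell$ by at most $1$ on $\mathcal X$, so it suffices to treat the unrounded function with $2$ in place of $3$.

Set $d_a(s):=0$ when $|s|\ge C$, and note that $d_a(s)=0$ when $a\in s$. Since gains are non-negative, $d_a$ is then non-increasing on all subsets of $\mathcal A$.

Let $y_a:=\mathbb P(a\in X)$ and $\varphi(u):=\mathbb ER(s(u))$. Thus $\varphi(0)=0$ and $\varphi(1)=\mathbb E_\nu R\le C$. Given $X$, the state $s(u)$ contains each element of $X$ independently with probability $u$. Differentiating gives
$$\varphi'(u)=\sum_a\mathbb E\big[\mathbb 1[a\in X]\,d_a(s(u)\setminus\{a\})\big]\ge\sum_ay_a\,\mathbb E\,d_a(s(u)). \tag{2}$$
For the inequality, condition on the times $\xi$ and apply Fact 1. Then use $d_a(s(u)\setminus\{a\})\ge d_a(s(u))$.

*Extendable class.* Let $\bar R$ be an extension of $R$. For $|s|<C$,
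$$R(x)\le\bar R(x\cup s)\le R(s)+\sum_{a\in x}d_a(s).$$
We also have $R\le C$, so $\ell\ge R$ in both branches of the definition. For fixed $u$, the event $s(u)=X$ has probability $u^C$. By (2),
$$\mathbb E[\mathbb E_\nu\ell]\le\int_0^1\frac{e^u}{e-1}\big(\varphi(u)+\varphi'(u)+Cu^C\big)\,du\le\frac e{e-1}\,\varphi(1)+2 .$$

*Monotone class.* Order $x$ as $a_1,\dots,a_C$, and put $z_i:=s_i\cup\{a_{i+1},\dots,a_C\}$. These sets are states, with $z_0=x$ and $z_C=X$.

For $i<C$, let $z_i':=s_i\cup\{a_{i+2},\dots,a_C\}$. Then $|z_i'|<C$ and $s_i\subseteq z_i'\subseteq z_{i+1}$. Therefore
$$R(z_i)=R(z_i')+d_{a_{i+1}}(z_i')\le R(z_{i+1})+d_{a_{i+1}}(s_i).$$
Summing over $i$ and averaging over the orderings of $x$ gives $R(x)\le\ell(x)$.

If $u$ is uniform on $[0,1]$, then $|s(u)|$ is uniform on $\{0,\dots,C\}$ and independent of the trajectory. Since $d_a(s_C)=0$, inequality (2) gives
$$\mathbb E[\mathbb E_\nu\ell]=\varphi(1)+\frac{C+1}C\int_0^1\sum_ay_a\,\mathbb E\,d_a(s(u))\,du\le\Big(2+\frac1C\Big)\varphi(1)\le2\varphi(1)+1 .\qquad∎$$

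### A.2 Proof of Theorem 5.1

If $\alpha t\le5\sigma$, no state is poor and L1 is correct. Otherwise, $t>5\sigma$. The hypothesis gives $\kappa=\sigma^2/(4t)\ge\ln(6/\delta)>1$, and hence $\sigma>20$. The query bound and the halfspace form of the output follow directly from the algorithm.

**Containment.** Suppose that $R(x)\ge t$. Then $\ell(x)\ge t$ for every $\ell\in\mathcal L$. Thus $x$ contributes at least $1$ to $\Phi$, and the algorithm does not return $\emptyset$. If it returns at L6, then $W(x)\ge t|\mathcal L|\ge W(Y)$. Hence $\nu(x)\ge\nu(Y)\ge\omega$, and $x\in H$.

**Number of updates.** Inserting $\ell$ multiplies $\Phi$ by $\mathbb E_\nu e^{\eta(\ell-t+2\sigma)}$, where $\nu$ is the tilt before the update. This factor is at most $e^{-\kappa}$, by Lemma A.1(i) with $\mu=t-3\sigma$.

Removing $\ell$ multiplies $\Phi$ by $\mathbb E_\nu e^{-\eta(\ell-t+2\sigma)}$. This is also at most $e^{-\kappa}$, by Lemma A.1(ii) with $\mu=t-\sigma$.

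Initially, $\Phi=|\mathcal X|\le N^C$. The algorithm therefore stops at its $M$-th update, if not earlier.

**Progress in a round.** Condition on the history up to the end of L4. We claim that the round returns or inserts a bound with probability at least $\sigma/t$.

*Case 1: $\mathbb E_\nu R<\alpha t-4\sigma$.* If the round reaches L7, Lemma A.2 gives
$$\mathbb E[\mathbb E_\nu\ell]\le t-4\sigma/\alpha+3\le t-4\sigma .$$
By Markov's inequality, insertion fails with probability at most $(t-4\sigma)/(t-3\sigma)\le1-\sigma/t$.

*Case 2: $\mathbb E_\nu R\ge\alpha t-4\sigma$.* Lemma A.1(ii) and Markov's inequality show that the poor states have $\nu$-probability at most $e^{-\kappa}$.

The pair $(Y,\omega)$ has density $\mathbb 1[0<\omega\le\nu(Y)]$ with respect to counting measure times Lebesgue measure. Given $\omega$, the state $Y$ is thus uniform on $H$. It follows that each test point in L6 has marginal law $\nu$. By Markov's inequality, more than $\delta n/2$ test points are poor with probability at most $2e^{-\kappa}/\delta\le1/3$.

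If $\mathcal L$ is empty, the condition $W(Y)\le t|\mathcal L|$ holds. Otherwise, $W/|\mathcal L|$ satisfies the hypotheses of Lemma A.1, and L4 ensures that its mean is at most $t-\sigma$. Part (i) then gives $\mathbb P(W(Y)>t|\mathcal L|)\le e^{-\kappa}\le1/6$.

So L6 returns with probability at least $1/2\ge\sigma/t$. This proves the claim.

**Failure probability.** Call a round successful if it returns, inserts a bound, or comes after termination. The number of successful rounds stochastically dominates a binomial variable with parameters $r$ and $\sigma/t$, whose mean is at least $8(M+\ln(2/\zeta))$. Reaching L8 requires fewer than $M$ successes. By the Chernoff bound, this has probability at most $\zeta/2$.

A halfspace with more than a $\delta$ fraction of poor states passes L6 with probability at most $e^{-\delta n/8}\le\zeta/(2r)$. A union bound over the rounds completes the proof. ∎

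### A.3 Proof of Theorem 5.2

Let $b:=\epsilon/6$ and $\Lambda:=\ln(6/(b\delta))>1$, so that $B/\epsilon=4\Lambda/b^2$. For $j\ge0$, define
$$t_j:=\frac B\epsilon\big((1+b)^j-1\big),\qquad \sigma_j:=t_{j+1}-t_j=b\Big(t_j+\frac B\epsilon\Big),\qquad \delta_j:=\frac{\delta b}{(1+b)^j}.$$
Then $\sum_{j\ge1}\delta_j=\delta$. For $j\ge1$,
$$\frac{\sigma_j^2}{4t_j}\ge\frac{b^2}4\Big(t_j+\frac B\epsilon\Big)=\Lambda(1+b)^j\ge\Lambda+j\ln(1+b)=\ln\frac6{\delta_j}.$$

Let $J$ be the largest index with $t_J\le C$. Set $H_0:=\mathcal X$. For $1\le j\le J$, obtain $H_j$ from Theorem 5.1 with parameters $(t_j,\sigma_j,\delta_j,\zeta/(J+1))$. Output
$$U(x):=\min\{C,\ t_{j(x)+1}\},\qquad\text{where}\quad j(x):=\max\{j:x\in H_j\}.$$

**Soundness.** Since $0\le R(x)\le C$, there is a $j\le J$ with $t_j\le R(x)<t_{j+1}$. Then $x\in H_j$, so $j(x)\ge j$ and $U(x)\ge R(x)$.

**Calibration.** With probability at least $1-\zeta$, all the calls succeed. Assume that they do, and let
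$$E_j:=\{x\in H_j:R(x)<\alpha t_j-5\sigma_j\}.$$
Then $E_0=\emptyset$, and $|E_j|\le\delta_j|H_j|$ for $j\ge1$. If $j=j(x)$ and $x\notin E_j$, then
$$R(x)\ge\alpha t_{j+1}-6\sigma_j=\alpha t_{j+1}-\epsilon t_j-B\ge(\alpha-\epsilon)U(x)-B .$$

Since $U(x)$ is a non-decreasing function of $j(x)$, every non-empty superlevel set of $U$ has the form $G_i:=\bigcup_{j\ge i}H_j$. A point of $G_i$ that violates (1) lies in $E_j$ for some $j\ge\max\{i,1\}$. Each such $H_j$ is contained in $G_i$. The number of violating points is therefore at most
$$\sum_{j\ge\max\{i,1\}}\delta_j|H_j|\le\delta|G_i| .$$

**Queries.** We have $J=O(\epsilon^{-1}\ln(C+1))$, $t_j/\sigma_j\le6/\epsilon$ and $1/\delta_j=O(C/(\epsilon\delta))$. Each call thus has $r=\tilde O(C/\epsilon)$ and $n=\tilde O(C/(\epsilon\delta))$. Since $q\ge C$, the total is $\tilde O(qC/(\epsilon^3\delta))$. ∎

### A.4 Proof of Theorem 4.1

Query all states of size at most $k$. There are at most $(eN/k)^k$ of them. Fix an order on $\mathcal A$ for breaking ties.

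**Cells.** For $x\in\mathcal X$, let $p_0:=\emptyset$. For $i=1,\dots,k$, let $a_i$ be the element of $x\setminus p_{i-1}$ with the largest gain at $p_{i-1}$, and let $p_i:=p_{i-1}\cup\{a_i\}$. Call $p_k$ the *prefix* of $x$.

Running the same rule inside $p_k$ reproduces $a_1,\dots,a_k$, so the prefix determines this sequence. For a $k$-set $p$ with sequence $a_1,\dots,a_k$, let $V_p$ consist of the elements outside $p$ that would lose to $a_i$ at every step $i$. The terminating states with prefix $p$ are exactly
$$\{p\cup z:\ z\subseteq V_p,\ |z|=C-k\}.$$
The non-empty sets of this form, which we call cells, partition $\mathcal X$. There are at most $\binom Nk$ cells, and the initial queries determine them.

**Small gains.** For $a\in V_p$ and every $i\le k$,
$$d_a(p)\le d_a(p_{i-1})\le d_{a_i}(p_{i-1}).$$
Summing over $i$ gives $d_a(p)\le\lambda:=R(p)/k$.

If $\lambda=0$, the reward vanishes on the cell, and we set $U:=0$ there. Otherwise,
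$$f(z):=\frac{R(p\cup z)-R(p)}\lambda$$
is a unit reward of the same class, with action set $V_p$ and cardinality $C-k$. Apply Theorem 5.2 with failure probability $\zeta/\binom Nk$ to obtain $U_f$, and set
$$U(p\cup z):=\lambda\,(k+U_f(z)).$$
Since $f\le U_f\le C-k$, we have $R\le U\le\lambda C$ on the cell. The algorithm is therefore sound.

**Calibration.** In both classes, $1-\alpha>1/3$, so $(1-\alpha)k\ge B$. Suppose that $z$ satisfies (1) for $f$ and $U_f$. Then $x=p\cup z$ satisfies
$$R(x)=\lambda(k+f(z))\ge(\alpha-\epsilon)U(x)+\lambda\big((1-\alpha)k-B\big)\ge\gamma U(x),$$
where the last step uses $\lambda\ge U(x)/C$.

With probability at least $1-\zeta$, the calls succeed in all cells. A superlevel set of $U$ meets each cell with $\lambda>0$ in a superlevel set of $U_f$. At most a $\delta$ fraction of each such intersection is overrated, and cells with $\lambda=0$ contain no overrated state. Summing over the cells proves calibration.

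The query bound follows from Theorem 5.2. Appendix B bounds the number of operations. ∎

### A.5 Proofs of Theorem 4.2 and Proposition 4.1

*Proof of Theorem 4.2.* Let $D:=C-k\ge2$. Set $\rho(i):=1$ for $i\le k$. For $i\ge k$, set
$$\rho(i):=\begin{cases}(1-1/D)^{i-k}&\text{for the extendable class,}\\ 1-(i-k)/D&\text{for the monotone class.}\end{cases}$$
Let $\phi(m):=\sum_{i=0}^{m-1}\rho(i)$ and $R_0(s):=\phi(|s|)$. The function $\rho$ is non-increasing. It is non-negative everywhere in the first case, and on $\{0,\dots,C\}$ in the second. Hence $R_0$ belongs to the required class.

In the extendable case,
$$\phi(C)=C-(D-1)(1-1/D)^{D-1}\le C-(D-1)/e .$$
In the monotone case, $\phi(C)=C-(D-1)/2$. Both give $0<\phi(C)\le\alpha C+(1-\alpha)(k+1)$.

Fix $x\in\mathcal X$. For a set $s$, let $u:=\max\{|s\cap x|-k,0\}$ and $v:=|s|-u$. Both are non-decreasing in $s$. Moreover, $u\le D$, and $u>0$ implies $v\ge k$. Define
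$$R_x(s):=\phi(v)+u\rho(v).$$
The gain of an element of $x\setminus s$ is $\rho(v)$. The gain of an element outside $x\cup s$ is
$$\rho(v)-u\big(\rho(v)-\rho(v+1)\big)=\begin{cases}\rho(v)(1-u/D)&\text{for the extendable class,}\\ \rho(|s|)&\text{for the monotone class.}\end{cases}$$
These gains are non-negative and non-increasing in $s$, on all subsets in the first case and on $\mathcal S$ in the second. So $R_x$ belongs to the class. It satisfies $R_x(x)=k+D=C$. It also agrees with $R_0$ whenever $u\le1$, that is, whenever $|s\cap x|\le k+1$.

Consider a run on $R_0$. If no query shares $k+2$ elements with $x$, the same random choices produce the same run on $R_x$. Soundness then forces $U(x)\ge C$.

Each query has at most $\binom C{k+2}$ subsets of size $k+2$. Each of these is contained in at most a $(C/N)^{k+2}$ fraction of the terminating states. A union bound finishes the proof. ∎

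*Proof of Proposition 4.1.* Take $L>\max\{1,1/\gamma\}$ and any $h:\mathcal X\to[1,L]$. Define $R(s):=L|s|(C-|s|)$ for $|s|<C$, and $R:=h$ on $\mathcal X$.

At a state of size $i$, the gain of a new element lies between $L(C-2i-1)$ and $L(C-2i)$. These intervals are disjoint and decrease with $i$, so Assumption 3.1 holds for every $h$.

Now run a sound algorithm with $h\equiv1$. At any unqueried $x$, the value $h(x)=L$ is consistent with all the answers. Hence $U(x)\ge L$, and $x$ is overrated. Calibration at $\theta=0$ allows at most $\delta|\mathcal X|$ such states. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 4.1.* The case $\gamma<\alpha$ was explained after Theorem 4.1. Otherwise, let $c:=(\gamma-\alpha)/(1-\alpha)\in[0,1)$. In the stated limit,
$$\ln|\mathcal X|=(1+o(1))\,C\ln(N/C),$$
and both $C$ and $\ln N$ are $o(\ln|\mathcal X|)$.

Fix $c'\in(c,1)$. Apply Theorem 4.1 with $k=\lceil c'C\rceil$, $\zeta=1/3$ and $\epsilon=(1-\alpha)(c'-c)/2$. For large $C$, its factor exceeds $\gamma$. Hence $Q^*\le|\mathcal X|^{c'+o(1)}$.

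If $c>0$, fix $c'\in(0,c)$ and apply Theorem 4.2 with $k=\lceil c'C\rceil$. For large $C$, every state with $U(x)\ge C$ is $\gamma$-overrated. Calibration at $\theta=0$ then requires
$$Q^*\,2^C(C/N)^{k+2}\ge1-\delta,$$
so $Q^*\ge|\mathcal X|^{c'-o(1)}$. If $c=0$, the trivial bound $Q^*\ge1$ suffices.

Letting $c'\to c$ in both estimates gives the result. ∎

*Proof of Corollary 5.1.* Since $U$ takes finitely many values, $g\circ U$ is a non-negative combination of indicators $\mathbb 1[U\ge\theta]$. Thus $\tilde P_g$ is a mixture of uniform distributions on superlevel sets, which proves part 1.

Part 1 with $g(v)=v^\beta$ gives
$$\sum_xR(x)^\beta\ge(1-\delta)\gamma^\beta\sum_xU(x)^\beta .$$
Together with $U\ge R$, this proves part 2.

For part 3, the first inequality follows from $U\ge R$. The set $\{U\ge U_{(K)}\}$ has at least $K$ elements. At least $\lceil(1-\delta)K\rceil$ of them are not overrated, and each of these has reward at least $\gamma U_{(K)}$. ∎

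## B Complexity of CUBo

We count real arithmetic, exponentials, logarithms and uniform random draws at unit cost.

**Running Algorithm 1** The multiset $\mathcal L$ never has more than $M$ members. The coefficients of $W$ are therefore multiples of $1/C$ in $[0,M]$, and $W$ takes at most $C^2M+1$ values on $\mathcal X$.

Consider the dynamic program indexed by the number of elements scanned, the number selected, and their total weight. It has polynomial size. It counts the terminating states with each value of $W$, with or without a prescribed element, and it samples uniformly from those with a given value. This provides $\Phi$, the marginals of $\nu$ and hence each $\mathbb E_\nu\ell$, the size of $H$, and exact samples from $\nu$ and from $H$. Each cell is thus processed in polynomial time.

**Evaluating the Bound** To evaluate $U(x)$, find the prefix of $x$ from the stored queries and test the halfspaces of its cell.

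**Sampling an Optimistic Target** In a cell with prefix $p$, write $H_{p,j}$ for the halfspaces, viewed as subsets of $\mathcal X$. Write $v_{p,j}$ for the value of $U$ assigned when $j(x)=j$. A cell with $\lambda=0$ has the single level $j=0$, with value $0$.

Choose $(p,j)$ with probability proportional to $g(v_{p,j})\,|H_{p,j}|$. Draw $x$ uniformly from $H_{p,j}$, and accept it if $j=j(x)$. An accepted state has law exactly $\tilde P_g$.

Each state lies in at most $J+1$ of these sets, and $g(v_{p,j})\le g(U(x))$ whenever $x\in H_{p,j}$. The acceptance probability is therefore at least $1/(J+1)$. A sample takes $O(\epsilon^{-1}\ln(C+1))$ proposals in expectation and no reward queries.
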